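# PIECEWISE ANALYTICITY AND EXPONENTIAL APPROXIMATION OF TOTAL VARIATION REGULARIZED IMAGES IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the minimizer of the isotropic Rudin–Osher–Fatemi functional on a planar domain is subanalytic, and hence analytic on finitely many pieces, if domain and data are piecewise analytic on a partition without cusps. This covers all pixel images. The predual problem has a solution with the same property. On rectangles we deduce the existence of solution-dependent curved $hp$ finite element spaces with $N$ degrees of freedom on which a guaranteed primal-dual error bound is of order $\exp(-bN^{1/4})$.

*Key words and phrases.* Total variation, subanalytic sets, regularity, duality, $hp$ finite elements, error estimation.

## 1. Introduction

The denoising model of [ROF92] assigns to an image $g$ on a bounded Lipschitz domain $\Omega\subset\mathbb R^2$ and a parameter $\alpha>0$ the minimizer $u\in BV(\Omega)$ of

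$$E(v)=\int_\Omega|Dv|+\frac\alpha2\|v-g\|^2 .$$

Its predual problem, cf. [HK04], is the minimization of

$$D(q)=\frac1{2\alpha}\|\operatorname{div}q+\alpha g\|^2-\frac\alpha2\|g\|^2$$

among fields $q\in H(\operatorname{div};\Omega)$ with vanishing normal trace and $|q|\le1$. Bartels [Bar15] used the gap $E(v)+D(q)$ to control approximation errors and to refine meshes. His case for adaptivity rests on the expectation that $u$ consists of smooth pieces separated by a simple jump set. This leaves two questions: whether the expectation is correct, and how much can be gained from it.

Concerning the first question, it is known that $u$ jumps only where $g$ does [CCN07], that its level lines have bounded curvature [All07], and that it has flat regions [Jal16, CDPP17]. Complete descriptions are available for special data, e.g., a square or two discs [All09, CNP16], and for the related prescribed curvature problem in domains without necks [LS20]. For the anisotropic $\ell^1$ total variation, functions that are piecewise constant on rectangles form an invariant class [LMM17]. For the isotropic model we are not aware of a result that excludes infinitely many flat regions or jump curves, even for pixel images.

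Concerning the second question, the rates known to us are algebraic in the number $N$ of degrees of freedom. The adaptive experiments in [Bar15] show the rate $N^{-1/4}$. Crouzeix–Raviart elements attain this rate on uniform meshes if a Lipschitz continuous dual solution exists [CP20]. On graded meshes the rate $N^{-1/2}$ is obtained in [BTW22] up to a logarithm, provided that $u$ is piecewise constant and a dual solution satisfies further conditions.

We answer both questions under assumptions on the data alone. Suppose that $\Omega$ is partitioned by finitely many analytic arcs that form no cusps, and that $g$ is analytic up to the boundary of each part. We show that $u$ is subanalytic (Theorem 3.1) and that $D$ has a subanalytic minimizer $p$ (Theorem 4.1). Thus $u$ and $p$ are analytic outside finitely many points and analytic curves, and $u$ has finitely many flat regions and jump curves. No genericity or nondegeneracy of the solution is assumed.

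For rectangular $\Omega$ we deduce that there are $hp$ finite element spaces on which a guaranteed error bound decays like $\exp(-bN^{1/4})$ (Theorem 5.1). This is a counterpart, for a nonsmooth and degenerate problem, of the theory of elliptic equations with piecewise analytic data [BG88, Sch98]. The meshes depend on the solution, and we do not claim that an adaptive loop finds them. We do show that for each fixed rational pixel image the accuracy $2^{-m}$ can be reached with a number of operations that is polynomial in $m$ (Proposition 5.2). All constants depend on the data, and their growth with the number of pixels is not estimated.

Two kinds of infinite behaviour have to be excluded. First, a level line might cross a discontinuity of $g$ arbitrarily often. We show that many consecutive crossings make it unstable. Second, the natural dual solution in a flat region is generated by shortest paths, and these may spiral forever around a closed level line. We cut the spirals by segments on which a compatible subanalytic flux is prescribed.

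Several tools come from other areas. Deducing subanalyticity from a finite dimensional reduction is an established idea in the calculus of variations [Tam81, GNP09] and in optimal control, where it is based on bounds for the number of switchings [Sus87]. The construction of planar flows from shortest paths appears in [Has81, Mit90]. Lemma 4.2 is modelled on the strict subsolutions of [FS04], and inequality (4.5) is the crossing inequality of Aubry–Mather theory [Ban88].

Section 2 fixes the assumptions and collects known results. Sections 3 and 4 treat the primal and the predual problem. The consequences for their approximation are derived in Section 5.

## 2. Preliminaries

The inner product and norm of $L^2(\Omega)$ are denoted by $(\cdot,\cdot)$ and $\|\cdot\|$. The letters $C$ and $M$ stand for constants that depend only on the data.

**2.1. Piecewise analytic data.** An *analytic arc* is the image of a compact interval under an injective map that is real analytic near the interval and has a nonvanishing derivative. The following is assumed throughout.

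**Assumption (A).** The set $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain. There are finitely many analytic arcs, called *edges*, whose union $\Sigma$ satisfies $\partial\Omega\subset\Sigma\subset\overline\Omega$. Two edges meet only at common endpoints and leave such a point in different directions. On every component $\Omega_i$ of $\Omega\setminus\Sigma$ the function $g$ coincides with a function $g_i$ that is analytic in a neighbourhood of $\overline{\Omega_i}$.

Every piecewise polynomial on a triangulation or a pixel grid satisfies (A). We set $G=\|g\|_{L^\infty(\Omega)}$ and $\Lambda=2\alpha G$, and assume $G>0$. *Levels* $t$ always belong to $[-G,G]$. Newton potentials provide vector fields $A_{i,t}$, affine in $t$ and analytic near $\overline{\Omega_i}$, with $\operatorname{div}A_{i,t}=\alpha(t-g_i)$.

**2.2. Subanalytic sets.** By *subanalytic* we mean globally subanalytic, i.e., definable in the o-minimal structure $\mathbb R_{\rm an}$. These sets are generated from semialgebraic sets and graphs of analytic functions restricted to compact boxes by products, Boolean operations, and projections. A function is subanalytic if its graph is. We use the following facts, cf. [Dri86, Dri98, DM96].

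(S1) Sets defined from subanalytic sets by first-order formulas are subanalytic. This applies to closures, infima, and derivatives. If a function is analytic near a compact subanalytic set, then its restriction to that set is subanalytic.

(S2) Subanalytic sets and functions admit finite analytic cell decompositions, and compact subanalytic sets admit subanalytic triangulations compatible with given subanalytic subsets. In a subanalytic family of sets the number of connected components is bounded, the components form a subanalytic family, and points can be selected subanalytically. Every point of $\overline S\setminus S$ is the endpoint of an arc that otherwise lies in $S$, and $\dim(\overline S\setminus S)<\dim S$.

(S3) A subanalytic function of one variable has convergent one-sided Puiseux expansions. Hence primitives of bounded subanalytic functions on bounded intervals are subanalytic. As $\delta\searrow0$, a positive subanalytic function of $\delta$ is bounded below by a power of $\delta$, and one that tends to zero is $O(\delta^\gamma)$ for some $\gamma>0$.

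(S4) (Preparation theorem [LR97, CM11].) Given finitely many subanalytic functions on a rectangle, the rectangle is, up to finitely many points and curves, a finite disjoint union of cells

$$\{(x,y):a<x<b,\ \varphi(x)<y<\varphi(x)+\lambda(x)\}\tag{2.1}$$

on which each of the functions has the form

$$\gamma_0(x)|y-\theta(x)|^{r_0}\,U\big(\gamma_1(x)|y-\theta(x)|^{r_1},\dots,\gamma_l(x)|y-\theta(x)|^{r_l}\big).\tag{2.2}$$

Here $r_j\in\mathbb Q$, the functions $\varphi,\lambda,\theta,\gamma_j$ are subanalytic, and the graph of $\theta$ does not meet the cell. The arguments of $U$ are bounded, and $U$ is analytic and nonzero near the closure of their range.

**2.3. Duality and level sets.** We have $|u|\le G$, so that $f=\alpha(u-g)$ satisfies $|f|\le\Lambda$. Minimizers of $D$ exist and are called *dual solutions*. They are exactly the admissible fields $p$ with $\operatorname{div}p=f$. We extend $p$ and $f$ by zero, so that this equation holds in $\mathbb R^2$. Moreover,

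$$\int_\Omega|Dv|+(v,f)\ge0\quad\text{for all }v\in BV(\Omega),\ \text{with equality for }v=u.\tag{2.3}$$

With the perimeter $P(F)$ of $F\subset\Omega$ relative to $\Omega$ we set

$$\mathcal G(F)=P(F)+\int_Ff\,dx,\qquad \mathcal F_t(F)=P(F)+\alpha\int_F(t-g)\,dx=\mathcal G(F)+\alpha\int_F(t-u)\,dx .$$

By (2.3), the coarea formula, and lower semicontinuity, $\mathcal G$ is nonnegative and vanishes on all sets $\{u>t\}$ and $\{u\ge t\}$. By submodularity of $P$, the class of its zeros is closed under unions and intersections. Minimizers of $\mathcal F_t$ are called *minimal sets of level $t$*. Up to null sets they are characterized by

$$\mathcal G(F)=0,\qquad\{u>t\}\subset F\subset\{u\ge t\}.\tag{2.4}$$

We recall the regularity theory from [Mag12, Chapters 21 and 28]. A minimal set has an open representative $F$ for which $\partial F\cap\Omega$ is an embedded $C^1$ curve with $F$ locally on exactly one side. We always use this representative, and orient its boundary so that $F$ lies on the left. Minimal sets of all levels form a compact subset of $L^1(\Omega)$. If $F_m\to F$ and $\partial F_m\ni x_m\to x\in\Omega$, then $x\in\partial F$.

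**2.4. Curves and fluxes.** Curves are Lipschitz continuous. The length of $c$ is $\ell(c)$, and $n$ is its right unit normal. A dual solution can be written as $p=A+\operatorname{curl}\psi$, where $A$ is the continuous gradient of the Newton potential of $f$, the function $\psi$ is Lipschitz continuous, and $\operatorname{curl}=(\partial_2,-\partial_1)$. The *flux* and the *excess* of a curve $c$ from $a$ to $b$ are

$$\Phi(c)=\int_cA\cdot n\,ds+\psi(b)-\psi(a),\qquad\mathcal E(c)=\ell(c)+\Phi(c).$$

The flux is continuous under uniform convergence of curves of bounded length. It is the limit of the fluxes of mollifications of $p$, whence $0\le\mathcal E(c)\le2\ell(c)$. For a closed curve with winding number $\operatorname{ind}_c$, Green's formula and the isoperimetric inequality give

$$\Phi(c)=\int\operatorname{ind}_cf\,dx,\qquad|\Phi(c)|\le\Lambda\,\ell(c)^2/(4\pi).\tag{2.5}$$

If $c$ and $\tilde c$ have the same parameter interval and endpoints, the linear homotopy shows that

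$$\|\operatorname{ind}_{\tilde c-c}\|_{L^1}\le\int|\tilde c-c|\,(|c'|+|\tilde c'|).\tag{2.6}$$

A *variation* is a Lipschitz function $\xi$ with compact support in the interior of the parameter interval, and its smallness refers to $W^{1,\infty}$. For a curve of unit speed, differentiating the length shows that

$$\ell(c)\le\ell(c+\xi)+C\int|\xi|\ \text{ for all small variations}\quad\Longrightarrow\quad|c''|\le C.\tag{2.7}$$

## 3. Structure of the primal solution

**3.1. Geodesics.** A unit speed curve $c:(0,L)\to\Omega$ is a *geodesic of level $t$* if

$$\ell(c+\xi)-\ell(c)+\alpha\int\operatorname{ind}_{(c+\xi)-c}\,(t-g)\,dx\ge0$$

for all variations $\xi$ that are small enough, depending on their support. By (2.6) and (2.7) we then have $|c''|\le3\Lambda$. Inside $\Omega_i$ a geodesic solves the analytic equation

$$c''=\alpha\,(t-g_i(c))\,n .\tag{3.1}$$

Fix $\ell_*>0$ so small that unit speed solutions of (3.1) starting in $\overline{\Omega_i}$ exist and are injective up to the length $2\ell_*$. An *elementary arc of level $t$* is either a subarc of an edge or a solution of (3.1) in $\overline{\Omega_i}$ of length at most $\ell_*$. Such arcs depend analytically on finitely many parameters, namely the level and either the endpoints or the initial point, direction, and length. These parameters range over compact subanalytic sets. By (S1) the length of an elementary arc is a subanalytic function of its parameters, and so is $\int A_{i,t}\cdot n\,ds$ for the arcs contained in $\overline{\Omega_i}$.

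**Proposition 3.1.** *Every geodesic of level $t$ and length $L$ consists of at most $C(1+L)$ elementary arcs of level $t$, with $C$ independent of $t$.*

*Proof.* Let $\delta>0$ be small, depending only on the data. Geodesics of length at most $\delta$ are injective. It suffices to bound, for a compact piece $c$ of this length and an edge $e\not\subset\partial\Omega$, the number of components of $c^{-1}(e)$. We may assume that $c$ begins and ends on $e$.

*Step 1: Reduction to a graph.* We parametrize $e$ by arclength, extend it slightly, and use the coordinates $(s,y)\mapsto e(s)+yN(s)$, where $N$ is the right normal and $N'=\kappa e'$. Along $c$ the coordinate $y$ has a bounded second derivative and vanishes at both ends. With a suitable orientation of $e$, the curve is therefore the graph of a function $y(s)$ of class $W^{2,\infty}$, traversed with increasing $s$, and $|y'|\le C\delta$.

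Let $d(s)$ be the distance of $s$ to the ends of the parameter interval of $e$. Since edges form no cusps, there is $\gamma>0$ such that the two regions $0<\pm y<\gamma d(s)$ do not meet $\Sigma$. As $|y(s)|\le C\delta\,d(s)$, only two analytic branches $g^\pm$ of $g$ are relevant. The function $y$ locally minimizes

$$\int\Big(\sqrt{(1+\kappa y)^2+y'^2}+\int_0^y\alpha\,(t-g(s,r))(1+\kappa r)\,dr\Big)ds .\tag{3.2}$$

On $\{\pm y>0\}$ the Euler–Lagrange equation has the form

$$y''=b^\pm(s)+O(|y|+|y'|),\qquad b^\pm(s)=\kappa(s)+\alpha\,(t-g^\pm(s,0)).\tag{3.3}$$

The function $j=b^--b^+$ is analytic and independent of $t$, and so are $b^\pm-\alpha t$. After removing a bounded number of points, the edge thus splits into open intervals on which $j$ is monotone and each of $b^\pm$ is positive, negative, or identically zero. It is enough to consider a compact subinterval $I$ of one of these intervals with $y=0$ on $\partial I$.

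*Step 2: Bumps.* We call the components of $\{y\ne0\}\cap I$ bumps. A positive bump requires $b^+<0$. Otherwise, testing (3.3) with $y$ and using Poincaré's inequality would give $\int y'^2\le C\delta\int y'^2$ on the bump. Likewise a negative bump requires $b^->0$. At the ends of a bump we have $y'\neq0$, since otherwise (3.3) would give $y$ the wrong sign nearby. Hence a bump that ends in the interior of $I$ is adjacent to a bump of the opposite sign.

It remains to bound the number $K\geq2$ of consecutive bumps in the case $b^+<0<b^-$, in which $|b^\pm|<j$. Let $s_0<\dots<s_K$ be their endpoints and $\ell_i=s_i-s_{i-1}$. The following argument is symmetric under $s\mapsto-s$, so we assume that $j$ is nondecreasing. Let $\vartheta=1+C\delta$. On the $i$-th bump, (3.3) implies $|y''|\le\vartheta j(s_i)$. Since $y$ vanishes at both ends of a bump, we get

$$|y'(s_i)|\le\frac\vartheta2\min\{\ell_i\,j(s_i),\ \ell_{i+1}\,j(s_{i+1})\},\qquad0<i<K.\tag{3.4}$$

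*Step 3: Stability.* The integrand in (3.2) equals $\mathcal L(s,y,y')-j(s)\max\{y,0\}$, where $\mathcal L$ is of class $C^{1,1}$ in $(y,y')$ with uniform bounds and $\mathcal L_{y'y'}\le1+C\delta$. Let $\zeta$ be the hat function with support $[s_0,s_K]$ and peak $\zeta(s_i)=1$. Adding the minimality conditions for $y+\varepsilon\zeta$ and $y-\varepsilon\zeta$ yields

$$\int j\max\{\varepsilon\zeta-|y|,0\}\,ds\le\varepsilon^2\int(1+C\delta)\zeta'^2+C|\zeta\zeta'|+C\zeta^2\,ds\le\vartheta\varepsilon^2\int\zeta'^2ds .$$

A neighbourhood of $s_i$ contributes $\varepsilon^2j(s_i)/|y'(s_i)|+o(\varepsilon^2)$ to the left-hand side. Therefore

$$\frac{j(s_i)}{|y'(s_i)|}\le\vartheta\Big(\frac1{s_i-s_0}+\frac1{s_K-s_i}\Big).\tag{3.5}$$

*Step 4: Conclusion.* Choose $\delta$ so that $\vartheta^2\le4/3$. The first bound in (3.4) and (3.5) give $3/(2\ell_i)\le1/\ell_i+1/(s_K-s_i)$, that is, $s_K-s_i\le\frac23(s_K-s_{i-1})$. Consequently

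$$\rho:=\frac{\ell_K}{s_{K-1}-s_0}\le3\,(2/3)^{K-1}.$$

The second bound in (3.4) and (3.5) for $i=K-1$ give $\frac32\,j(s_{K-1})\le(1+\rho)\,j(s_K)$. On the edge, $j$ is a product of linear factors and a nonvanishing analytic function, and it has no zero in $[s_0,s_K]$. Hence $j'/j\le m/(s-s_0)$ on this interval, with $m$ depending only on the data. It follows that $j(s_K)\le(1+\rho)^mj(s_{K-1})$, so that $3/2\le(1+\rho)^{m+1}$. This bounds $K$. $\square$

**3.2. Reduction to finitely many parameters.** We apply the proposition to the boundaries of minimal sets.

**Lemma 3.1.** *For every minimal set $F$ of level $t$, the closure of $\partial F\cap\Omega$ consists of at most $M$ elementary arcs of level $t$.*

*Proof.* Comparison with the empty set gives $P(F)\le\Lambda|\Omega|$. A component $c$ of $\partial F\cap\Omega$ is thus a closed curve or an arc of finite length whose ends converge to points of $\partial\Omega$. Its small variations bound competitors, so it is a geodesic. By Proposition 3.1 it suffices to bound $\ell(c)$ from below.

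Suppose that $\ell(c)$ is small. Since $\Omega$ is a Lipschitz domain, $c$ encloses, alone or with a piece of $\partial\Omega$ of length at most $C\ell(c)$, a domain $B\subset\Omega$ with $\partial B\cap\Omega=c$ and $|B|\le C\ell(c)^2$. One of the sets $F\cup B$ and $F\setminus B$ has perimeter at most $P(F)-\ell(c)$. Minimality gives $\ell(c)\le C\Lambda\ell(c)^2$. $\square$

**Theorem 3.1.** *Under Assumption (A), the minimal sets of all levels form a subanalytic family, and the minimizer $u$ of $E$ has a subanalytic representative.*

*Proof.* Let a *configuration* $\omega$ consist of:

- a level $t$;
- at most $M$ elementary arcs of level $t$ that meet only at endpoints and whose union contains $\Sigma$;
- a union $F_\omega$ of components of the complement of these arcs in $\Omega$.

By (S1) and (S2) the sets $F_\omega$ form a subanalytic family. By Lemma 3.1, for large $M$ this family contains every minimal set up to a null set.

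The perimeter of $F_\omega$ is the sum of the lengths of those arcs outside $\partial\Omega$ that have $F_\omega$ on exactly one side. By Green's formula, $\alpha\int_{F_\omega\cap\Omega_i}(t-g)\,dx$ is a sum of integrals of $A_{i,t}\cdot n$ over arcs in $\overline{\Omega_i}$. The coefficients $0,\pm1$ in this sum record on which sides of an arc the set $F_\omega\cap\Omega_i$ lies, which is a first-order condition on $\omega$. Hence $\omega\mapsto\mathcal F_t(F_\omega)$ is subanalytic.

The configurations that minimize this function among those of the same level therefore form a subanalytic set. The corresponding sets $\Omega\cap\operatorname{int}\overline{F_\omega}$ are exactly the minimal sets. By (2.4) we have almost everywhere

$$u(x)=\sup\{t: x\in F\text{ for a minimal set }F\text{ of level }t\},\tag{3.6}$$

with $\sup\emptyset=-G$, and the right-hand side is subanalytic. $\square$

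**Corollary 3.1.** *Under Assumption (A), $u$ is analytic outside finitely many points and analytic curves of finite length. Its jump set is a finite union of points and analytic curves, $Du$ has no Cantor part, and the set on which $u$ is locally constant has finitely many components.*

*Proof.* We use an analytic cell decomposition for $u$. Bounded subanalytic curves have finite length and thus carry no Cantor part. By the dimension inequality in (S2), applied to the graph of $u$, the function extends continuously to either side of each curve outside finitely many points. The traces are subanalytic, and the remaining statements follow from (S2). $\square$

**Remarks 3.1.** *(i) The constants above are uniform for $\alpha$ in compact subsets of $(0,\infty)$. For piecewise constant data on a fixed partition they are also uniform for bounded grey values, since $j$ is then constant. Including these quantities in $\omega$ shows that, on such parameter ranges, $u$ is jointly subanalytic in the point, in $\alpha$, and in the grey values.*

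*(ii) Smoothness of $g$ does not imply finiteness. On $(0,1)^2$ let $g=g(x_1)$ be smooth, nondecreasing, strictly increasing near $0$ and $1$, and have infinitely many plateaus. Choose $t_0,t_1$ with $\alpha\int(t_0-g)_+=\alpha\int(g-t_1)_+=1$. For large $\alpha$ the field $p=(\alpha\int_0^{x_1}(u-g),0)$ shows that $u$ is the truncation of $g$ to $[t_0,t_1]$, which retains all plateaus.*

## 4. Structure of the predual problem

Dual solutions are not unique, and irregular divergence-free fields can be added wherever $|p|$ stays below one. A regular solution therefore has to be constructed.

**4.1. The contact set.** Let $Z$ be the union of $\mathbb R^2\setminus\Omega$ and the boundaries of all minimal sets of all levels. It is closed by Section 2.3 and subanalytic by Theorem 3.1. Its complement $V$ has finitely many components $V_k$. Every minimal set contains $V_k$ or is disjoint from it, so by (3.6) the function $u$ has a constant value $t_k$ on $V_k$.

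**Lemma 4.1.** *Let $p$ be a dual solution.*

*(i) Almost everywhere on $Z$, the field $p$ coincides with a subanalytic field.*

*(ii) The set $\partial V_k$ is a finite union of points and oriented elementary arcs of level $t_k$. On each arc, either all subarcs have zero flux or all subarcs have zero excess.*

*Proof.* Short arcs in $\partial\Omega$ can be translated into the exterior of $\Omega$, so their flux vanishes. For a minimal set $F$, Green's formula then shows that the excesses of the components of $\partial F\cap\Omega$ add up to $\mathcal G(F)=0$. Hence all their subarcs have zero excess.

(i) Let $x\in\partial F\cap\Omega$ be a point at which $\psi$ is differentiable and $|p(x)|\le1$. Differentiating the flux along $\partial F$ gives $p(x)\cdot n(x)=-1$, so that $p(x)=-n(x)$. This applies to almost every $x\in Z\cap\Omega$, and $F$ can be selected subanalytically in terms of $x$.

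(ii) Among the minimal sets of level $t_k$, let $F^+$ have least area subject to containing $V_k$, and let $F^-$ have largest area subject to being disjoint from $V_k$. They exist by compactness, since $\{u\ge t_k\}$ and $\{u>t_k\}$ are candidates.

A point $x\in\partial V_k\cap\Omega$ lies on $\partial F$ for a minimal set $F$ of some level $t$. If $V_k\subset F$, then $t\le t_k$, and $F\cap F^+$ satisfies (2.4) with level $t_k$. Hence $V_k\subset F^+\subset F$ and $x\in\partial F^+$. Otherwise $t\ge t_k$, and the same argument for $F\cup F^-$ gives $F\subset F^-$ and $x\in\partial F^-$. Thus $\partial V_k$ is a subanalytic subset of $\partial\Omega\cup\partial F^+\cup\partial F^-$, and Lemma 3.1 applies. $\square$

**Lemma 4.2.** *There is a dual solution with $\|p\|_{L^\infty(B)}<1$ for every compact set $B\subset V$.*

*Proof.* Let $B\subset V_k$ be a closed disc and let $\zeta\in C_c^\infty(V_k;[0,1])$ equal one on $B$. We claim that for small $\varepsilon\in(0,1/2)$ the functional

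$$\mathcal G_\varepsilon(F)=\int_\Omega(1-\varepsilon\zeta)\,|D\chi_F|+\int_Ff\,dx$$

is nonnegative. Otherwise there are minimizers $F_\varepsilon$ with negative values along a sequence $\varepsilon\to0$. Their perimeters are bounded, and the support of $D\chi_{F_\varepsilon}$ contains a point $x_\varepsilon\in\operatorname{supp}\zeta$. Since the weights lie in $[1/2,1]$, the usual density estimates hold uniformly. Thus $F_\varepsilon$ and its complement each fill a fixed fraction of a disc of fixed radius around $x_\varepsilon$ in $V_k$.

An $L^1$ limit $F$ satisfies $\mathcal G(F)=0$ and $0<|F\cap V_k|<|V_k|$. By (2.4), the set $\{u>t_k\}\cup(F\cap\{u\ge t_k\})$ is minimal. Its boundary meets $V_k$, which contradicts the definition of $Z$.

The coarea formula now gives $|(f,v)|\le\int(1-\varepsilon\zeta)|\nabla v|\,dx$ for $v\in W^{1,1}(\Omega)$. The Hahn–Banach theorem provides a dual solution $p_B$ with $|p_B|\le1-\varepsilon\zeta$. We take $p=\sum_{m\ge1}2^{-m}p_{B_m}$ for discs $B_m$ whose interiors cover $V$. $\square$

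For the rest of this section, $\Phi$ and $\mathcal E$ refer to this solution. On compact subsets of $V$ the excess dominates a positive multiple of the length. In particular, nonconstant curves of zero excess lie in $Z$. The next lemma confines the possible irregularity of $p$ in $V_k$ to one scalar function.

**Lemma 4.3.** *There is a function $\psi_k:\overline{V_k}\to\mathbb R$ with the following properties.*

*(i) For curves $c$ in $\overline{V_k}$ from $a$ to $b$ that consist of a bounded number of line segments and elementary arcs of level $t_k$, the quantity $\Phi(c)-\psi_k(b)+\psi_k(a)$ is a subanalytic function of the parameters of $c$.*

*(ii) The restriction of $\psi_k$ to $\partial V_k$ is subanalytic.*

*(iii) On finitely many open subanalytic sets that cover $V_k$ up to a null set, $\psi_k$ is locally Lipschitz continuous and $p-\operatorname{curl}\psi_k$ is subanalytic.*

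*Proof.* We triangulate $\overline{V_k}$ compatibly with $V_k$ and $\Sigma$. The interior of a closed curved triangle $T$ lies in some $V_k\cap\Omega_i$, where $f=\operatorname{div}A_T$ for $A_T=A_{i,t_k}$. By (2.5) there is a function $\psi_T$ on $T$ with

$$\Phi(c)=\int_cA_T\cdot n\,ds+\psi_T(b)-\psi_T(a)$$

for all curves in $T$ from $a$ to $b$. In the interior of $T$ we have $p=A_T+\operatorname{curl}\psi_T$. On a common side of $T$ and $T'$, the difference $\psi_T-\psi_{T'}$ is a primitive of $(A_{T'}-A_T)\cdot n$, and hence subanalytic by (S3).

Define $\psi_k(x)=\psi_T(x)$ with the first triangle $T$ that contains $x$. Then (iii) holds. By (S2), the curves in (i) can be split at boundedly many subanalytically chosen points into pieces that lie in single triangles. Summation proves (i). Statement (ii) follows from (i) and Lemma 4.1(ii). $\square$

**4.2. Closed curves of zero excess.** A curve of zero excess minimizes $\mathcal E$, so it has bounded curvature by (2.5)–(2.7). Applying this to a double traversal shows that a Jordan curve of zero excess is a closed $C^{1,1}$ curve.

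A *rim* is a Jordan curve $\Gamma\subset\partial V$ of zero excess together with one of its two sides, such that all points on this side sufficiently close to $\Gamma$ belong to $V$. Since $\partial V$ is a finite graph, there are finitely many rims. We parametrize a rim by arclength with period $L$, and let $N$ be the unit normal pointing to the chosen side. For small $\delta_0$, the map $(s,y)\mapsto\Gamma(s)+yN(s)$ is a locally bi-Lipschitz covering of a closed *collar* by the strip $S=\mathbb R\times[0,\delta_0]$. The collar without $\Gamma$ lies in one component $V_k$.

Near a point of $\Gamma$, this set is a local component of $V$, which determines the rim. After decreasing $\delta_0$, collars of different rims therefore have no common points in $V$. We write $\sigma(y)=\Gamma(0)+yN(0)$, and let $Y$ be the union of $Z$ and the segments $\sigma([0,\delta])$ of all rims.

**Lemma 4.4.** *For small $\delta>0$ there is a continuous function $\phi_0:Y\to\mathbb R$ that vanishes on $Z$, such that $\phi_0-\psi_k$ is subanalytic on $Y\cap\overline{V_k}$ for every $k$, and*

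$$\phi_0(b)-\phi_0(a)\le\mathcal E(c)\quad\text{for all curves }c\text{ from }a\in Y\text{ to }b\in Y.\tag{4.1}$$

*Proof.* We first consider a single rim. Curves in $S$ are measured through their images in the collar, and the coordinate $y$ is called the height. Let $\rho(a,b)$ be the infimum of the excess over curves in $S$ from $a$ to $b$. By Lemma 4.2, for $0<\varepsilon\le\delta_0$ there is $m(\varepsilon)>0$ with

$$\mathcal E(c)\ge m(\varepsilon)\quad\text{if }c\text{ attains the heights }\varepsilon/2\text{ and }\varepsilon.\tag{4.2}$$

Fix $0<\ell_0\le1/(2\Lambda)$ smaller than the length of any curve in $S$ along which $s$ changes by $L$.

*Step 1: Curves of small excess.* We claim that for $0<\varepsilon<\min\{\delta_0,1/4\}$ there is $\beta>0$ with the following property. If the heights of $a,b$ and the number $\rho(a,b)$ are less than $\beta$, then $\rho(a,b)$ is attained by a $C^{1,1}$ curve of height at most $\varepsilon$ with

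$$\ell(c)\le\ell_0\qquad\text{or}\qquad|c'-\Gamma'(s)|\le\varepsilon\ \text{ everywhere}.\tag{4.3}$$

In the second case $c$ is a graph over $s$, traversed with increasing $s$.

To prove this, let $c$ be a unit speed minimizer of $\mathcal E+\tau\ell$ in $S$ from $a$ to $b$. For small $\tau>0$ its excess is less than $\beta$, so for small $\beta$ its height is at most $\varepsilon$ by (4.2). Given a small variation $\xi$, we project the points of $c+\xi$ of negative height onto $\Gamma$. This moves them by at most $|\xi|$ and increases the speed by a factor of at most $1+C|\xi|$. By (2.6) and (2.7), $|c''|\le C$ uniformly.

If (4.3) failed for such minimizers as $\beta\to0$, then subarcs of length $\ell_0$ containing an offending point would converge in $C^1$ along a subsequence. By (4.2) the limit is a unit speed curve in $\Gamma$, and it has zero excess. It runs forwards, since a backward arc has excess $2\ell_0$. This is a contradiction. Finally, (4.3) bounds $\ell(c)$ independently of $\tau$, and we let $\tau\to0$.

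*Step 2: The cost of one turn.* Let $\Psi(y)=\Phi(\sigma|_{[0,y]})$ and

$$h(y,z)=\rho\big((0,y),(L,z)\big)-\Psi(z)+\Psi(y).$$

This function is Lipschitz continuous, and $h(y,y)\ge0$. Following $\sigma$ and $\Gamma$ shows that $\rho((0,y),(L,z))\le2(y+z)$. By Step 1 there is $\delta_1>0$ such that for $y,z\le\delta_1$ this infimum is attained by a graph $c$ over $[0,L]$ of height less than $\delta_0$ with $|c'-\Gamma'|\le1/4$. We derive three properties of $h$ on $[0,\delta_1]^2$.

First, $h$ is subanalytic. If $c$ touches $\Gamma$, we replace the part between the first and last contact by the corresponding arc of $\Gamma$, which has zero excess. The rest consists of at most two geodesics of level $t_k$. By Proposition 3.1 and Lemma 4.1, it thus suffices to minimize over graphs in the collar that consist of at most $M$ elementary arcs. Lemma 4.3(i) applies to these curves, closed up along $\sigma$.

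Second, the right derivative with respect to the second variable satisfies

$$|\partial_2^+h|\le1/4\quad\text{on }[0,\delta_1]\times[0,\delta_1).\tag{4.4}$$

Indeed, let $z>0$ and move the endpoint of $c$ by $rN(0)$, distributing the displacement linearly over a short final piece of length $l$. The length changes by at most $|r|(1/4+Cl)+Cr^2/l$. By (2.5) the flux changes by $\Psi(z+r)-\Psi(z)+O(|r|l+r^2)$. Letting $r\to0$ from both sides and then $l\to0$ bounds the derivative of $h(y,\cdot)$ by $1/4$ wherever it exists. This implies (4.4).

Third, for $y_1\le y_2$ and $z_1\le z_2$ we have

$$h(y_1,z_1)+h(y_2,z_2)\le h(y_1,z_2)+h(y_2,z_1),\tag{4.5}$$

because the optimal graphs for the right-hand side intersect and their tails can be exchanged.

*Step 3: Definition of $\phi_0$.* The function $\mu(r)=\partial_2^+h(r,r)$ is subanalytic with $|\mu|\le1/4$. By (4.5), $\partial_2^+h(y,r)\ge\mu(r)$ for $y\le r$, and the reverse inequality holds for $y\ge r$. For both orders of $y$ and $z$ it follows that

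$$h(y,z)\ge h(y,z)-h(y,y)=\int_y^z\partial_2^+h(y,r)\,dr\ge\int_y^z\mu(r)\,dr .\tag{4.6}$$

We set $\phi_0(\sigma(y))=\Psi(y)+\int_0^y\mu\,dr$, and $\phi_0=0$ on $Z$. Then $\phi_0-\psi_k$ is subanalytic by (S3) and Lemma 4.3. Moreover, $\phi_0\circ\sigma$ has Lipschitz constant at most $2$, so that $|\phi_0|\le2\delta$ on $Y$.

*Step 4: Verification of (4.1).* We first show that for small $\delta$, all $y,z\le\delta$, and all $i\in\mathbb Z$,

$$\phi_0(\sigma(z))-\phi_0(\sigma(y))\le\rho\big((0,y),(iL,z)\big).\tag{4.7}$$

This is clear if the right-hand side is at least $2\delta$. Otherwise we apply Step 1 with some $\varepsilon<\delta_1$. If the optimal curve $c$ has length at most $\ell_0$, then $i=0$. Closing it along $\sigma$ and using (2.5) gives

$$\mathcal E(c)-\Psi(z)+\Psi(y)\ge\ell(c)-\Lambda\ell(c)^2\ge\tfrac12|z-y|\ge\int_y^z\mu\,dr .$$

In the other case $i\ge1$, and $c$ passes through $s=0,L,\dots,iL$ at heights below $\delta_1$. Summing (4.6) over the turns proves (4.7).

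Now let $c$ be as in (4.1). If it meets $Z$, we split it at its first and last point in $Z$ and discard the middle part, whose excess is nonnegative. We may thus assume that one endpoint lies on $\sigma((0,\delta])$ for some rim and that $c$ meets $Z$ at most in the other endpoint.

If $c$ stays in the collar, then the other endpoint lies on $\sigma$ or on $\Gamma$. In the latter case we connect it with $\sigma(0)$ by a forward arc of $\Gamma$, which has zero excess. Then (4.7) applies. If $c$ leaves the collar, then $\mathcal E(c)\ge m(\delta_0)\ge4\delta$ for small $\delta$, and (4.1) holds as well. $\square$

**4.3. Shortest paths.** The segments in $Y$ obstruct all long curves of bounded excess.

**Lemma 4.5.** *For every $C_0>0$, the injective unit speed curves in $\mathbb R^2\setminus Y$ with $|c''|\le C_0$ and $\mathcal E(c)\le C_0$ have uniformly bounded length.*

*Proof.* Let $L_0=\mathcal H^1(\partial V)+3$. If the statement fails, there are subarcs $c_m:[0,L_0]\to V\setminus Y$ of such curves with $\mathcal E(c_m)\to0$. A subsequence converges in $C^1$ to a unit speed curve $c$ of zero excess, which lies in $Z\cap\overline V=\partial V$. This curve is locally injective, but not injective on $[1,L_0-1]$. A shortest loop $\Gamma=c([r_1,r_2])$ in this interval is a Jordan curve of zero excess. The curves $c_m$ do not meet $\Gamma$, so we may assume that they all lie on the same side of it.

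We claim that in a small box around any $x\in\Gamma$, the curve $c_m$ contains a graph over the tangent at $x$ that traverses the box and converges uniformly to $\Gamma$. This is clear for $x\ne c(r_1)$. For $x=c(r_1)=c(r_2)$, the parts of $c_m$ near $r_1$ and near $r_2$ are two disjoint graphs on the same side of $\Gamma$. The first converges to $\Gamma$ in the forward half of the box and the second in the backward half. The graph closer to $\Gamma$ therefore converges in both halves.

Consequently, every arc that starts on $\Gamma$ and otherwise lies on this side meets $c_m$ for large $m$. No such arc is contained in $Y$. By curve selection, cf. (S2), the set $Z$ does not accumulate at $\Gamma$ from this side. Hence $\Gamma$ with this side is a rim. Its segment $\sigma([0,\delta])$ is then such an arc in $Y$, which is a contradiction. $\square$

**Theorem 4.1.** *Under Assumption (A), the functional $D$ has a subanalytic minimizer. In particular, there is a dual solution that belongs to $BV(\Omega;\mathbb R^2)$ and is analytic outside finitely many points and analytic curves.*

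*Proof.* For $b\in\mathbb R^2$ define

$$\phi(b)=\inf\{\phi_0(a)+\mathcal E(c): a\in Y,\ c\text{ is a curve from }a\text{ to }b\}.\tag{4.8}$$

By (4.1) we have $\phi=\phi_0$ on $Y$. Also $\phi(b)-\phi(a)\le\mathcal E(c)$ for every curve from any $a$ to any $b$. Thus $\phi$ is Lipschitz continuous, and applying the inequality to short segments shows that $\tilde p=p-\operatorname{curl}\phi$ satisfies $|\tilde p|\le1$. Since $\phi=0$ on $Z$, we have $\tilde p=p$ almost everywhere on $Z$, and in particular $\tilde p=0$ outside $\Omega$. As $\operatorname{div}\tilde p=f$, it is a dual solution. By Lemmas 4.1(i) and 4.3(iii), it remains to prove that $\phi-\psi_k$ is subanalytic on $V_k\setminus Y$.

Let $b\in V_k\setminus Y$ and $0<\tau\le1$. If $\tau\ell(c)$ is added in (4.8), a unit speed minimizer exists. It is injective, since removing a loop would lower the value. By (4.1) it meets $Y$ only at its initial point. Its curvature is bounded by (2.7), and its excess is bounded by comparison with a segment. Lemma 4.5 bounds its length independently of $b$ and $\tau$.

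Letting $\tau\to0$ gives a minimizer in (4.8) of uniformly bounded length. By (4.1), its part after the last point in $Y$ is again a minimizer. Apart from its initial point, this part lies in $V_k$, where $f=\alpha(t_k-g)$, so it is a geodesic of level $t_k$. By Proposition 3.1 it consists of at most $M$ elementary arcs. Therefore

$$\phi(b)-\psi_k(b)=\min\Big\{\big[\phi_0(a)-\psi_k(a)\big]+\ell(c)+\big[\Phi(c)-\psi_k(b)+\psi_k(a)\big]\Big\},$$

where the minimum is taken over $a\in Y\cap\overline{V_k}$ and curves $c$ in $\overline{V_k}$ from $a$ to $b$ with at most $M$ elementary arcs of level $t_k$. All three terms are subanalytic by Lemmas 4.3 and 4.4. Bounded subanalytic functions have bounded variation, cf. (5.2) below. $\square$

## 5. Exponential convergence

**5.1. A guaranteed error bound.** We use a variant of the estimator of [Bar15] that admits vector fields with normal jumps. For $v\in BV(\Omega)$ and $q\in BV(\Omega;\mathbb R^2)$ with $|q|\le1$, we extend $q$ and $v-g$ by zero and define the measure $R=\operatorname{div}q-\alpha(v-g)$ on $\mathbb R^2$. We set

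$$\eta^2(v,q)=\int_\Omega|Dv|+\alpha\,(v,v-g)+G\,|R|(\overline\Omega).$$

This functional is convex, and it equals $E(v)+D(q)$ if $R=0$. For piecewise smooth $q$, the quantity $|R|(\overline\Omega)$ is the sum of the $L^1$ norms of the element residuals, the normal jumps, and the normal trace.

**Proposition 5.1.** *For all such $v$ and $q$ we have $\alpha\|u-v\|^2\le\eta^2(v,q)$.*

*Proof.* Let $u_m\in C^\infty(\overline\Omega)$ with $|u_m|\le G$ converge strictly to $u$. Passing to the limit in $\int|\nabla u_m|\ge\int q\cdot\nabla u_m\ge-\alpha(u_m,v-g)-G|R|(\overline\Omega)$ gives

$$-\alpha(u,v-g)\le\int_\Omega|Du|+G|R|(\overline\Omega).$$

We insert this and (2.3) in the identity $\alpha\|u-v\|^2=(u,f)-(v,f)-\alpha(u,v-g)+\alpha(v,v-g)$. $\square$

**5.2. Curved $hp$ elements.** Let $\Omega$ be a rectangle with sides parallel to the axes. A *mesh of degree $k$* is a finite partition $\mathcal T$ of $\Omega$, up to a null set, into elements of the form (2.1), where $\varphi$ and $\lambda$ are polynomials of degree at most $k$ and $\lambda>0$ on $[a,b]$. Hanging nodes and large aspect ratios are allowed. The space $\mathcal Q^k(\mathcal T)$ consists of the functions that are, on each element, polynomials of degree at most $k$ in $x$ and in $\xi=(y-\varphi(x))/\lambda(x)$.

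**Theorem 5.1.** *Let $\Omega$ be a rectangle and let Assumption (A) hold. There are $b,C>0$ such that for every sufficiently large $N$ there are $k\le CN^{1/4}$ and a mesh $\mathcal T$ of degree $k$ with $3\dim\mathcal Q^k(\mathcal T)\le N$ and the following property. Every minimizer $(u_N,p_N)$ of $\eta^2$ in $\mathcal Q^k(\mathcal T)\times\mathcal Q^k(\mathcal T)^2$ subject to $|p_N|\le1$ satisfies*

$$\alpha^{1/2}\|u-u_N\|\le\eta(u_N,p_N)\le C\exp(-bN^{1/4}).$$

*Proof.* Let $p$ be a subanalytic dual solution, and let $w$ stand for any of $u,p_1,p_2$. For $\delta=2^{-m}$ we construct a mesh with $O(m^2)$ elements and degree $O(m)$, and an admissible pair with $\eta^2\le C\delta^\gamma$ for some $\gamma\in(0,1]$. This implies the theorem.

*Step 1: Weighted analyticity.* We apply (S4) to the three functions and insert further vertical lines, so that the cells form stacks over common intervals $(a,b)$. We may assume that $\varphi$, $\lambda$, the $\gamma_j$, and the vertical distance $d_\theta(x)$ of $\theta(x)$ from the cell are analytic on $(a,b)$ and vanish identically or nowhere. As in the proof of Corollary 3.1, we may also assume that $\hat w(x,\xi)=w(x,\varphi(x)+\xi\lambda(x))$ extends continuously to $(a,b)\times[0,1]$.

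We claim that for some $\varrho>0$ the function $\hat w$ has uniformly bounded holomorphic extensions to the polydiscs

$$|x'-x|<\varrho\min\{x-a,b-x\},\qquad|\xi'-\xi|<\varrho\min\{\xi,1-\xi\}\tag{5.1}$$

around all $(x,\xi)\in(a,b)\times(0,1)$. By (S3), each of the above functions of $x$ extends to the first disc and changes there by a factor $1+O(\varrho)$. The quantity $|y-\theta|$ equals $d_\theta+\xi\lambda$ or $d_\theta+(1-\xi)\lambda$. Both summands are nonnegative at the centre, so this quantity also changes by a factor $1+O(\varrho)$. The arguments of $U$ in (2.2) thus change by $O(\varrho)$. The factor in front of $U$ is bounded because $w$ and $1/U$ are. This proves the claim.

*Step 2: Truncation.* Let $\|z\|_*$ be the total variation in $\mathbb R^2$ of the extension of $z$ by zero. The members of a subanalytic family have boundedly many intervals of monotonicity on lines. Slicing therefore gives, with $C$ depending only on the family,

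$$\|z\|_*\le C\int\|z(x,\cdot)\|_{L^\infty}\,dx+C\int\|z(\cdot,y)\|_{L^\infty}\,dy .\tag{5.2}$$

For $x\in(a,b)$, let $\pi(x)$ be the nearest point in $[a+\delta,b-\delta]$, and set $w_\delta(x,y)=w(\pi(x),y)$. For $z=w-w_\delta$ the first integral in (5.2) is $O(\delta)$. The integrand $W(\delta,y)$ of the second is bounded and subanalytic. It tends to zero for every $y$, because $w(\cdot,y)$ has one-sided limits. The function $\delta\mapsto\inf\{r>0:|\{y:W(\delta,y)>r\}|\le r\}$ thus tends to zero. It is subanalytic, since the sets involved are unions of boundedly many intervals. By (S3), $\|w-w_\delta\|_*\le C\delta^\gamma$.

Define $w_{\delta,\varepsilon}$ in the same way, after replacing $\xi$ in every cell by the nearest point in $[\varepsilon,1-\varepsilon]$. For fixed $\delta$, uniform continuity gives $\|w_\delta-w_{\delta,\varepsilon}\|_{L^\infty}\to0$ as $\varepsilon\to0$. By (S3) this norm is at most $\delta$ for $\varepsilon=\delta^K$, with a fixed $K$ and all small $\delta$. With this choice, (5.2) yields $\|w-w_{\delta,\varepsilon}\|_*\le C\delta^\gamma$.

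*Step 3: Meshes.* We divide $[a+\delta,b-\delta]$ into $O(m)$ intervals whose lengths are comparable to, and at most $\varrho/4$ times, their distances to $\{a,b\}$. We divide $[\varepsilon,1-\varepsilon]$ likewise and add $[0,\varepsilon]$ and $[1-\varepsilon,1]$. The tensor grids in $(x,\xi)$ are mapped into the cells, and the resulting curves are continued horizontally over $[a,a+\delta]$ and $[b-\delta,b]$. This gives an auxiliary mesh with $O(m^2)$ elements. By (S3) their widths and heights are at least $\delta^C$.

Pull back $w_{\delta,\varepsilon}$ and the bounding curves from an element to the unit square and the unit interval. By (5.1) they have uniformly bounded holomorphic extensions to fixed complex neighbourhoods. They can thus be approximated in $C^1$ by polynomials of degree $k$, with errors that decay exponentially in $k$. For the curves we choose polynomials that are exact at the endpoints, and constant curves are kept. Taking for $k$ a large multiple of $m$ makes all errors smaller than any prescribed power of $\delta$.

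We obtain functions $\tilde w$ on the auxiliary mesh with

$$\|\tilde w-w_{\delta,\varepsilon}\|_*+\|\tilde w-w_{\delta,\varepsilon}\|_{L^\infty}\le\delta,$$

and the polynomial curves define a mesh $\mathcal T$ of degree $k$. Let $X$ map each element of $\mathcal T$ to the corresponding auxiliary element, preserving reference coordinates. This map is the identity on vertical mesh lines and on $\partial\Omega$. Extended by the identity, it is a bi-Lipschitz map of $\mathbb R^2$ with $|X-\mathrm{id}|+|DX-I|\le\delta$.

*Step 4: The estimator.* The functions $v=\tilde u\circ X$ and $q=(1+2\delta)^{-1}\tilde p\circ X$ are admissible, and $|v|\le G+1$. The chain rule and smooth approximation give, for $z\in BV(\Omega)$,

$$\|z\circ X-z\|_{L^1}\le C\delta\|z\|_*,\qquad\int_\Omega|D(z\circ X)|\le(1+C\delta)\int_\Omega|Dz|,\qquad\|z\circ X\|_*\le C\|z\|_* ,$$

as well as $|\operatorname{div}(p\circ X)-f\circ X|(\mathbb R^2)\le C\delta\|p\|_*$. By (5.2) the norms $\|p\|_*$ and $\|f\|_*$ are finite. Since $\|\tilde w-w\|_*\le C\delta^\gamma$, we conclude that

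$$\|v-u\|_{L^1}+|\operatorname{div}q-f|(\mathbb R^2)\le C\delta^\gamma,\qquad\int_\Omega|Dv|\le\int_\Omega|Du|+C\delta^\gamma .$$

By (2.3) we have $\eta(u,p)=0$, and hence $\eta^2(v,q)\le C\delta^\gamma$. $\square$

**Remark 5.1.** *In contrast to elliptic problems on polygons, the meshes are graded towards curves and not only towards points. When the level lines round off a corner of a square of grey value one, cf. [All09], we have $u=1-1/\big(\alpha(x+y+\sqrt{2xy})\big)$ in coordinates centred at the corner. This function has square root singularities along both sides.*

**5.3. Computational complexity.** For polygonal images, the reduction of Section 3 leads to an algorithm. It is of theoretical interest only, since the degree of the polynomial bound depends on the image.

**Proposition 5.2.** *Fix a triangulated Lipschitz polygon $\Omega$, a piecewise constant function $g$, and $\alpha>0$, all given by rational numbers. There is an algorithm, depending on these data, that computes from $m\in\mathbb N$, with polynomially many bit operations in $m$, a semialgebraic set $W\subset[-G,G]\times\Omega$ such that $v(x)=-G+|\{t:(t,x)\in W\}|$ satisfies*

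$$\frac\alpha2\|u-v\|^2\le E(v)-E(u)\le2^{-m}.$$

*Proof.* Elementary arcs are now segments and circular arcs of curvature $\kappa=\alpha(t-g_i)$. We describe them by $t$ and their endpoints, and replace the bound on their length by a small rational bound on the chord length $l$, so that $|\kappa l|\le1$. The family $(F_\omega)$ from the proof of Theorem 3.1 is then a fixed semialgebraic family over $\mathbb Q$.

The length of an arc is $lS_1(\kappa l)$, and the signed area between arc and chord is $l^2S_2(\kappa l)$, where

$$S_1(z)=\frac2z\arcsin\frac z2,\qquad S_2(z)=\frac1{z^2}\Big(\arcsin\frac z2-\frac z2\sqrt{1-z^2/4}\Big).$$

Both are power series with rational coefficients and radius of convergence $2$. Truncating them at degree $Cm$ changes $\mathcal F_t(F_\omega)$ by at most $\varepsilon=2^{-m}/(6G)$.

For each $t$ we select a configuration $\omega(t)$ that minimizes the truncated energy up to $\varepsilon$. To make it unique we take, coordinate by coordinate, the midpoint of the first component of the set of admissible values. Then $W=\{(t,x):x\in F_{\omega(t)}\}$ is given by a first-order formula of fixed shape, with polynomials whose degrees and bit sizes are polynomial in $m$. Quantifier elimination in a fixed number of variables takes polynomial time [BPR06, Chapter 11].

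We have $\mathcal F_t(F_{\omega(t)})\le\min\mathcal F_t+3\varepsilon$. Convexity of the total variation and monotonicity of $t\mapsto t-g$ give

$$E(v)\le\frac\alpha2\|G+g\|^2+\int_{-G}^G\mathcal F_t(F_{\omega(t)})\,dt .$$

By the coarea formula, the same relation holds with equality for $u$ and the minimal sets $\{u>t\}$. Hence $E(v)-E(u)\le6G\varepsilon$. The first inequality in the statement follows from the strong convexity of $E$. $\square$
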